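\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\LBT}{L_{\mathrm{BT}}}
\newcommand{\gPL}{\gamma_{\mathrm{PL}}}

\title{One Choice at a Time:\\
A Short Proof of the Plackett--Luce Spectral Sandwich}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference data often arrive as rankings of $K$ candidates, while pairwise
comparisons are much easier to analyze. Goswami recently connected the two:
the Fisher information of a Plackett--Luce ranking lies between
$\LBT/(K-1)$ and $\LBT$, where $\LBT$ is a graph Laplacian built from the
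pairwise score gaps.

We prove this theorem, with its exact edge factorization and edgewise bounds,
by splitting off the first choice and completing a square. The argument is one
induction on the number of candidates. It needs no first-hit identity and
neither the Cauchy--Schwarz nor the Jensen inequality, and it gives the larger
constant $3/(K+1)$.

The same step answers Goswami's question of whether $1/(K-1)$ can be improved
for general $K$. The best constant lies between $4/(K+h_K+\frac12)$ and
$4/(K+h_K-1)$, where $h_K$ is the $K$th harmonic number.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An evaluator who ranks several responses to a prompt reveals something about
every pair of them. The pairwise outcomes are dependent, so their Fisher
informations cannot just be added. \citet{goswami2026} determined how they
combine under the Plackett--Luce (PL) model \citep{luce1959,plackett1975}.
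The Fisher matrix $H$ of the ranking is a graph Laplacian, and the weight of
edge $\{a,b\}$ is the information $\kappa_{ab}$ of a direct comparison
\citep{bradley1952} multiplied by an \emph{exposure coefficient}
$\alpha_{ab}\in[\frac1{K-1},1]$. Hence $H$ is within a factor $K-1$ of the
Laplacian $\LBT$ with weights $\kappa_{ab}$.

\paragraph{Main result.}
We give a simpler proof of all these statements, for arbitrary scores and with
a better constant:
\[
\frac{3}{K+1}\le\alpha_{ab}\le1,
\qquad
\frac{3}{K+1}\,\LBT\preceq H\preceq\LBT .
\]
The constant equals $1/(K-1)$ at $K=2$ and exceeds it for every $K\ge3$.

\paragraph{Why one choice is enough.}
After the first choice, what remains is a PL ranking of a smaller group. Let
$q$ be the probability that $a$ or $b$ is chosen first. The first choice adds
$q^2$ to the exposure of the pair. With probability $1-q$ both members remain,
and we face the same problem with one candidate fewer. So if exposures in the
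smaller groups lie in $[m,1]$, then
\[
m-\frac{m^2}{4}\;\le\;q^2+(1-q)m\;\le\;\alpha_{ab}\;\le\;q^2+(1-q)\;\le\;1 .
\]
A group of two has exposure $1$, which starts the induction.

\paragraph{What is removed.}
The original proof follows a pair through the entire random ranking. It
introduces the time at which the pair is first hit, proves a compensator
identity for that time, applies Cauchy--Schwarz on each path, and then applies
Jensen's inequality across paths. The displayed line replaces these four
steps. The complete proof is Appendix~\ref{app:main}, and it relies on no
outside result. Sections~\ref{sec:symmetry} and~\ref{sec:constant} concern only
the optimal constant.

\section{Setup: Subgroups and Edge Weights}
\label{sec:setup}

Fix $K\ge2$, true scores $r\in\R^K$ and a resolution $\sigma>0$. For model
scores $u\in\R^K$ and a nonempty $S\subseteq[K]$, the PL law $P_u^S$ ranks $S$
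as follows. It chooses $c\in S$ with probability
\[
p_c^S(u)=\frac{e^{u_c/\sigma}}{\sum_{j\in S}e^{u_j/\sigma}},
\]
and then ranks $S\setminus c$ by the same rule. We write $p_c^S=p_c^S(r)$. The
population loss of $S$ and the Fisher matrix of the full group are
\[
\cL_S(u)=\E_{\omega\sim P_r^S}\bigl[-\log P_u^S(\omega)\bigr],
\qquad
H=\nabla^2\cL_{[K]}(r).
\]
The weakest identifiable curvature $\gPL$ is the minimum of $v^\top Hv$ over
unit vectors $v\perp\1$.

\paragraph{The comparison graph.}
Put $B_{ab}=(e_a-e_b)(e_a-e_b)^\top$ and
\begin{equation}\label{eq:kappa}
\kappa_{ab}
=\frac1{4\sigma^2}\sech^2\Bigl(\frac{r_a-r_b}{2\sigma}\Bigr)
=\frac1{\sigma^2}\,
\frac{e^{r_a/\sigma}e^{r_b/\sigma}}{(e^{r_a/\sigma}+e^{r_b/\sigma})^2},
\qquad
\LBT=\sum_{a<b}\kappa_{ab}B_{ab}.
\end{equation}
The minimum of $v^\top\LBT v$ over unit vectors $v\perp\1$ is
$\lambda_2(\LBT)$.

\paragraph{Exposure.}
Let $S=S_1\supset S_2\supset\cdots$ be the successive sets of unranked
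candidates under $P_r^S$. For distinct $a,b\in S$, define
\begin{equation}\label{eq:alpha}
\alpha_{ab}(S)=\E\sum_{i:\;a,b\in S_i}\bigl(p_a^{S_i}+p_b^{S_i}\bigr)^2 .
\end{equation}
Then $\alpha_{ab}:=\alpha_{ab}([K])$ is the coefficient of
\citet[Definition~5.2]{goswami2026}, and our $H$ is that paper's
$H_\sigma(r;r)$. Finally, $h_K=\sum_{j=1}^K1/j$.

\section{Symmetry: A Ceiling on Any Universal Constant}
\label{sec:symmetry}

Equal scores show how large a lower constant one can hope for. The exact value
below is known \citep{hajek2014,goswami2026}.

\begin{proposition}[Equal scores]
\label{prop:sym}
If $r_1=\cdots=r_K$, then $H=\alpha_K^{\mathrm{sym}}\LBT$ and every pair has
exposure
\[
\alpha_K^{\mathrm{sym}}=\frac{4(K-h_K)}{K(K-1)}\le\frac4{K+h_K-1}.
\]
\end{proposition}

In a symmetric group of size $n$ we have $q=2/n$, and the first-choice
recursion telescopes (Appendix~\ref{app:sym}).

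\section{Beyond Symmetry: Induction on the Group}
\label{sec:main}

The next statement contains Theorems 5.3, 5.4 and 5.5 of \citet{goswami2026},
since $3/(K+1)\ge1/(K-1)$ for $K\ge2$.

\begin{theorem}[Factorization, exposure bounds and sandwich]
\label{thm:main}
For every $K\ge2$, $r\in\R^K$ and $\sigma>0$,
\[
H=\sum_{a<b}\alpha_{ab}\,\kappa_{ab}\,B_{ab}
\qquad\text{and}\qquad
\frac3{K+1}\le\alpha_{ab}\le1\quad\text{for all }a\ne b.
\]
Consequently,
\[
\frac3{K+1}\,\LBT\preceq H\preceq\LBT,
\qquad
\frac3{K+1}\,\lambda_2(\LBT)\le\gPL\le\lambda_2(\LBT).
\]
\end{theorem}

Splitting off the first choice shows that $-H_{ab}/\kappa_{ab}$ and
$\alpha_{ab}$ satisfy the same recursion over subgroups. This gives the
factorization. Completing the square in that recursion gives the bounds
(Appendix~\ref{app:main}).

\paragraph{Why the stagewise obstruction does not apply.}
\citet[Theorem~4.1]{goswami2026} observes that a stage on a proper subset has
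smallest eigenvalue zero on $\1^\perp$, so stagewise eigenvalue bounds cannot
be accumulated. Our induction carries the weight of one edge. Eigenvalues enter
only after it is finished.

\section{What the Factor $K-1$ Misses}
\label{sec:constant}

The constant $3/(K+1)$ was chosen to keep the arithmetic short. Following the
map $m\mapsto m-m^2/4$ more closely nearly reaches the ceiling of
Proposition~\ref{prop:sym}.

\begin{theorem}[The best constant]
\label{thm:constant}
Every exposure satisfies $\alpha_{ab}\ge4/(K+h_K+\frac12)$. If $c_K$ is the
largest constant such that $c_K\LBT\preceq H$ for all $r$ and $\sigma$, then
\[
\frac4{K+h_K+\frac12}\le c_K\le\frac4{K+h_K-1}.
\]
The same two bounds hold for the best constants in $\alpha_{ab}\ge c$ and in
$\gPL\ge c\,\lambda_2(\LBT)$.
\end{theorem}

The proof repeats the induction with a different value of $m$
(Appendix~\ref{app:constant}). In particular $c_K\sim4/K$, and equal scores are
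asymptotically the worst case. Table~\ref{tab:constants} shows that the bound
is already accurate for small groups.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$K$ & $1/(K-1)$ & $3/(K+1)$ & $4/(K+h_K+\frac12)$ & smallest reported ratio\\
\midrule
3 & 0.5000 & 0.7500 & 0.7500 & 0.7500\\
4 & 0.3333 & 0.6000 & 0.6076 & 0.6102\\
5 & 0.2500 & 0.5000 & 0.5139 & 0.5179\\
6 & 0.2000 & 0.4286 & 0.4469 & 0.4515\\
\bottomrule
\end{tabular}
\caption{Proved lower constants, and the smallest numerically resolvable values
of $\gPL/\lambda_2(\LBT)$ reported by \citet[Appendix~G]{goswami2026}.}
\label{tab:constants}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{PL curvature and graph Laplacians.}
The factorization, the exposure coefficient and the sandwich are due to
\citet{goswami2026}, whose proof is the only earlier one we know. The one-line
identity $p_ap_b/\sigma^2=q^2\kappa_{ab}$ is Lemma~5.1 there, and both proofs
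use it. That paper also computes $\alpha_{ab}=q^2+(1-q)\ge\frac34$ for $K=3$ as
a boundary check, and leaves improvement for general $K$ open. This computation
is the first step of our induction. Our contribution is to see that it iterates
and can replace the general argument. Earlier, \citet{hajek2014} wrote the PL
Hessian as a sum of pairwise terms and evaluated the Fisher matrix at equal
scores.

\paragraph{First-step recursions.}
Splitting a likelihood at its first observation is the standard chain rule,
used for PL divergences by \citet{saha2019}, among others. Under $m=2(1-x)$,
the map $m\mapsto m-m^2/4$ becomes $x\mapsto(1+x^2)/2$, the optimal-stopping
recursion of \citet{moser1956}. Estimating it through reciprocals, with a
harmonic correction, is classical \citep[see][]{gilbert1966}.
Appendix~\ref{app:constant} borrows that device and proves the estimate it
needs.

\section{Discussion and Conclusion}
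\label{sec:discussion}

The sandwich follows from the recursive definition of the PL law. Adding a
candidate can lower the worst-case exposure from $m$ to no less than
$m-m^2/4$, and cannot raise any exposure above $1$.

\paragraph{What this gives for group selection.}
Among finitely many groups of size $K$, choose the one with the largest
$\lambda_2(\LBT)$. Apply the lower bound to that group and the upper bound to
the group with the largest $\gPL$. The loss in $\gPL$ is then at most a factor
$(K+h_K+\frac12)/4$, in place of the factor $K-1$ in
\citet[Corollary~5.7]{goswami2026}.

\paragraph{What remains open.}
We do not determine $c_K$ exactly for $K\ge4$. Theorem~\ref{thm:constant}
confines $4/c_K$ to an interval of length $3/2$. Like the original theorem, our
results concern Fisher information at the true scores and give no finite-sample
guarantee.

\subsubsection*{Reproducibility and AI Use Statement}
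This paper was written by an AI system. No proof depends on computation, and no
experiments were run. The last column of Table~\ref{tab:constants} is quoted,
and the others evaluate the formulas shown.

\begin{thebibliography}{9}

\bibitem[Bradley and Terry(1952)]{bradley1952}
R.~A. Bradley and M.~E. Terry.
Rank analysis of incomplete block designs: I. The method of paired comparisons.
\emph{Biometrika}, 39:324--345, 1952.

\bibitem[Gilbert and Mosteller(1966)]{gilbert1966}
J.~P. Gilbert and F.~Mosteller.
Recognizing the maximum of a sequence.
\emph{Journal of the American Statistical Association}, 61:35--73, 1966.

\bibitem[Goswami(2026)]{goswami2026}
A.~Goswami.
Beyond group size: The spectral geometry of Plackett--Luce supervision.
arXiv:2611.38105, 2026.

\bibitem[Hajek et~al.(2014)]{hajek2014}
B.~Hajek, S.~Oh, and J.~Xu.
Minimax-optimal inference from partial rankings.
In \emph{Advances in Neural Information Processing Systems}, pp.~1475--1483,
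2014.

\bibitem[Luce(1959)]{luce1959}
R.~D. Luce.
\emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem[Moser(1956)]{moser1956}
L.~Moser.
On a problem of Cayley.
\emph{Scripta Mathematica}, 22:289--292, 1956.

\bibitem[Plackett(1975)]{plackett1975}
R.~L. Plackett.
The analysis of permutations.
\emph{Applied Statistics}, 24:193--202, 1975.

\bibitem[Saha and Gopalan(2019)]{saha2019}
A.~Saha and A.~Gopalan.
From PAC to instance-optimal sample complexity in the Plackett--Luce model.
arXiv:1903.00558, 2019.

\end{thebibliography}

\appendix

\section{Proof of the Factorization and Sandwich}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a\ne b$. For $S\supseteq\{a,b\}$ write $n=|S|$, $p_c=p_c^S$, $q=p_a+p_b$,
$\alpha(S)=\alpha_{ab}(S)$ and $w(S)=-\partial_a\partial_b\cL_S(r)$.

\emph{Split off the first choice.} By the definition of the PL law,
\[
\cL_S(u)=\log\sum_{j\in S}e^{u_j/\sigma}
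+\sum_{c\in S}p_c\Bigl(\cL_{S\setminus c}(u)-\frac{u_c}{\sigma}\Bigr),
\]
where the $p_c$ do not depend on $u$. Apply $-\partial_a\partial_b$ at $u=r$.
The logarithm gives $p_ap_b/\sigma^2$. This equals $q^2\kappa_{ab}$
by~\eqref{eq:kappa}, because the normalizing sum cancels in $p_ap_b/q^2$. The
linear terms give zero, as do the terms $c=a,b$, since $\cL_{S\setminus c}$
does not involve $u_c$. Splitting off the term $i=1$ of~\eqref{eq:alpha} in the
same way, we have
\begin{equation}\label{eq:rec}
w(S)=q^2\kappa_{ab}+\sum_{c\in S\setminus\{a,b\}}p_c\,w(S\setminus c),
\qquad
\alpha(S)=q^2+\sum_{c\in S\setminus\{a,b\}}p_c\,\alpha(S\setminus c).
\end{equation}

\emph{Induct on $n$.} We claim that $w(S)=\kappa_{ab}\,\alpha(S)$ and
$3/(n+1)\le\alpha(S)\le1$. For $n=2$ the sums are empty and $q=1$, so the claim
holds. For $n\ge3$ the equality is inherited through~\eqref{eq:rec}. The
weights $p_c$ in~\eqref{eq:rec} total $1-q$, so $\alpha(S)\le q^2+(1-q)\le1$.
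With $m=3/n$, the inductive lower bound gives
\begin{equation}\label{eq:square}
\alpha(S)\ge q^2+(1-q)m=\Bigl(q-\frac m2\Bigr)^2+m-\frac{m^2}4
\ge m-\frac{m^2}4 .
\end{equation}
Since $\frac3n-\frac3{n+1}=\frac3{n(n+1)}\ge\frac9{4n^2}$ for $n\ge3$, the
right side is at least $3/(n+1)$.

\emph{Sum over edges.} A common shift of $u$ leaves $\cL_{[K]}$ unchanged, so
$H\1=0$. Thus $H$ and $\sum_{a<b}\alpha_{ab}\kappa_{ab}B_{ab}$ have zero row
sums and, by the claim, the same off-diagonal entries. They are therefore
equal, and
\[
v^\top Hv=\sum_{a<b}\alpha_{ab}\kappa_{ab}(v_a-v_b)^2,
\qquad
v^\top\LBT v=\sum_{a<b}\kappa_{ab}(v_a-v_b)^2 .
\]
Comparing term by term gives the sandwich. Minimizing over unit vectors
$v\perp\1$ gives the bounds on $\gPL$.
\end{proof}

\section{Proof of the Symmetric Ceiling}
\label{app:sym}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
At equal scores, exposure depends only on the group size $n$. Call it
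$\alpha_n$. Putting $q=2/n$ in~\eqref{eq:rec} and multiplying by $n(n-1)$
gives
\[
n(n-1)\alpha_n=4\Bigl(1-\frac1n\Bigr)+(n-1)(n-2)\alpha_{n-1},
\]
with the last term absent for $n=2$. Summing over $2\le n\le K$ yields
$K(K-1)\alpha_K=4(K-h_K)$, and Theorem~\ref{thm:main} gives $H=\alpha_K\LBT$.
The inequality follows from
\[
(K-h_K)(K+h_K-1)=K(K-1)-h_K(h_K-1)\le K(K-1).\qedhere
\]
\end{proof}

\section{Proof of the Bounds on the Best Constant}
\label{app:constant}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $z_n=n+h_n+\frac12$. We show by induction that $\alpha(S)\ge4/z_n$ when
$|S|=n$. The case $n=2$ holds because $z_2=4$. For $n\ge3$ put $z=z_{n-1}$,
and note that $z-1\ge n$ because $h_{n-1}\ge\frac32$.
Inequality~\eqref{eq:square} is valid whenever $m$ is a lower bound for the
exposures in groups of size $n-1$. Taking $m=4/z$,
\[
\alpha(S)\ge\frac{4(z-1)}{z^2}
=\frac4{z+1+\frac1{z-1}}
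\ge\frac4{z+1+\frac1n}
=\frac4{z_n}.
\]
The termwise comparison in Appendix~\ref{app:main} then gives
$H\succeq(4/z_K)\LBT$ and $\gPL\ge(4/z_K)\lambda_2(\LBT)$.

At equal scores, $H=\alpha_K^{\mathrm{sym}}\LBT$, every exposure equals
$\alpha_K^{\mathrm{sym}}$, and $\lambda_2(\LBT)=K/(4\sigma^2)>0$. So none of
the three best constants exceeds $\alpha_K^{\mathrm{sym}}$, which is at most
$4/(K+h_K-1)$ by Proposition~\ref{prop:sym}.
\end{proof}

\end{document}
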